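\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title[Carr's randomization in L\'evy bandits]{Sharp worst-case rates for Carr's randomization in L\'evy bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
P\'erez and Yamazaki conjectured that a discrete-time L\'evy bandit is well approximated by giving its periods Erlang lengths with $n$ phases. We find the exact worst-case order of the index error and of the loss of the resulting policy, for a fixed discount rate, arms with bounded second moment, and bounded nondecreasing rewards of H\"older smoothness $\alpha$. If rewards are paid at decision times, the order is $n^{-\alpha/(2+2\alpha)}$ for $\alpha\le1$, $n^{-\alpha/4}$ for $1\le\alpha\le2$, and $n^{-1/2}$ for $\alpha\ge2$. If they accrue continuously, it is $n^{-1/2}$ for every $\alpha\ge0$, even without the moment condition. The lower bounds use spectrally negative arms, and Richardson extrapolation with fixed weights does not improve the order of the index error.

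\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B36, 41A25

\noindent\textbf{Keywords:} multi-armed bandits, Gittins index, L\'evy processes, Erlangization, lower bounds
\end{abstract}

\maketitle

\section{Introduction}

In a multi-armed bandit, a decision maker repeatedly picks one of $J$ independent arms. The chosen arm pays a reward and moves, while the others stay where they are. Under geometric discounting it is optimal to pick an arm of largest Gittins index \cite{Gittins}, but in discrete time this index seldom has a closed form.

More is known for L\'evy arms with increasing rewards. Kaspi and Mandelbaum \cite{KM95} computed the continuous-time index from the Wiener--Hopf factorization. P\'erez and Yamazaki \cite{PY} computed the index of spectrally one-sided arms under Poissonian decision times, with rewards that are either paid at those times (\emph{Problem 1}) or accrue continuously (\emph{Problem 2}). Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} treated general L\'evy arms and renewal decision times, and bounded the rate at which the Poissonian index approaches the continuous-time one.

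Section 6 of \cite{PY} suggests that such models could also approximate the \emph{discrete-time} bandit, by replacing each period with a sum of $n$ exponential times as in Carr's randomization \cite{Carr}. It is conjectured there, informally, that this is accurate. Related problems give reasons for optimism. Randomization converges for a class of control problems \cite{BET} and works well numerically for multiple stopping \cite{LYZ}. For the ruin probabilities studied in \cite{AAU}, its error is of order $1/n$ and is reduced further by Richardson extrapolation. Closest to our setting, Saarinen and Taipale \cite{ST} recently proved that optimal stopping values under Erlang exercise times converge to those under equally spaced ones. We know of no earlier rate or lower bound for this approximation of a bandit.

In this paper, we determine how accurate the method is in the worst case. We fix the discount rate and consider arms with $\E[X(1)^2]\le1$ and nondecreasing $[0,1]$-valued rewards in a H\"older ball of order $\alpha\ge0$. The largest index error and the largest loss of the resulting policy both have exact order $n^{-\rho}$, where
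\begin{equation}\label{rho}
\rho:=\begin{cases}\alpha/(2+2\alpha),&0\le\alpha\le1,\\ \alpha/4,&1\le\alpha\le2,\\ 1/2,&\alpha\ge2,\end{cases}\quad\text{in Problem 1},\qquad \rho:=\frac12\quad\text{in Problem 2}.
\end{equation}
Thus no degree of smoothness guarantees the rate $1/n$. The lower bound on the index error survives any fixed Richardson scheme, and a single arm nearly attains it along a subsequence. The two problems also differ in relative terms. For every $n$, the policy can earn an arbitrarily small fraction of the optimum in Problem 1, whereas it earns at least a quarter in Problem 2.

It is useful to compare \eqref{rho} with results that involve no optimization. Carr's randomization is Euler's formula for a semigroup with generator $-A$. Its error is $O(n^{-s/2})$ on the domain of $A^s$ for $0<s\le2$, and this is optimal in general \cite{GT1,GT2}. For Lipschitz functionals of square-integrable L\'evy processes, the upper bound $n^{-1/4}$ appears in \cite{FKSS}. These results suggest the exponent $\alpha/4$ for all $0<\alpha\le4$, but for bandits that is correct only when $1\le\alpha\le2$. Below this range, monotonicity of the reward improves the rate. Above it, optimal stopping creates a kink that limits the rate.

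Section \ref{sec_prelim} sets up the model, and Section \ref{sec_main} states the results and a formula for the error. Sections \ref{sec_upper} and \ref{sec_lower} prove the upper and lower bounds. Section \ref{sec_relative} treats relative performance, and Section \ref{sec_conclusion} lists open questions.

\section{Preliminaries}\label{sec_prelim}

Throughout, $q>0$ is fixed, $\beta:=e^{-q}$, and $\|\cdot\|$ is the supremum norm.

\subsection{Arms and decision times}
An \emph{arm} is a pair $(X,r)$, where $X$ is a real L\'evy process with $X(0)=0$ and $r$ is a reward function. We write $P_tf(x):=\E[f(x+X(t))]$. Let $\cX$ be the class of L\'evy processes with $\E[X(1)^2]\le1$.

Let $\cR_0$ be the class of continuous nondecreasing functions $r:\R\to[0,1]$. All rewards below belong to $\cR_0$. For $\alpha=k+a$, with an integer $k\ge0$ and $0<a\le1$, let $\cR_\alpha$ consist of those $r\in\cR_0$ for which
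\[
\|r^{(i)}\|\le1\quad(1\le i\le k),\qquad |r^{(k)}(x)-r^{(k)}(y)|\le|x-y|^a\quad(x,y\in\R).
\]

For an integer $n\ge1$, let $T^n_k$ be the $(kn)$-th arrival time of an independent Poisson process of rate $n$, with $T^n_0:=0$. The discrete-time model is the case $n=\infty$, for which $T^\infty_k:=k$. For $1\le n\le\infty$ and $p>0$,
\begin{equation}\label{clock}
\E[T^n_k]=k,\qquad \operatorname{Var}(T^n_k)=k/n,\qquad \E[e^{-pT^n_k}]\le(1+p)^{-k}.
\end{equation}
The reward for one period is $R_n:=r$ in Problem 1. In Problem 2 it is, after normalization,
\begin{equation}\label{Rn}
R_n:=\frac1{z_n}\int_0^\infty e^{-qs}\,\p(T^n_1>s)\,P_sr\,\diff s,\qquad z_n:=\int_0^\infty e^{-qs}\,\p(T^n_1>s)\,\diff s\ge\frac1{1+q}.
\end{equation}

\subsection{Gittins index}
For $1\le n\le\infty$, define
\begin{equation}\label{index}
\Gamma_n(x):=\sup_{M\ge1}\frac{\E\big[\sum_{k<M}e^{-qT^n_k}R_n(x+X(T^n_k))\big]}{\E\big[\sum_{k<M}e^{-qT^n_k}\big]},
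\end{equation}
where $M$ ranges over stopping times. The supremum is the same for every filtration in which $(T^n_k,X(T^n_k))_{k\ge0}$ is a random walk. The function $\Gamma_1$ is the index of \cite{PY} with arrival rate one, multiplied by $1+q$ in Problem 2.

Let $\mathrm e_q$ be an independent exponential time of rate $q$, and put
\[
S_n:=\max\{X(T^n_k):k\ge0,\ T^n_k<\mathrm e_q\}.
\]
We use the following result from \cite[Propositions 2.1, 3.1 and 3.2]{NPYZ}, whose last part is Spitzer's identity. It is proved there for strictly increasing rewards. The nondecreasing case follows by adding $\eps\arctan$ to $R_n$ and letting $\eps\downarrow0$.

\begin{lemma}\label{lem_index}
For $1\le n\le\infty$, the supremum in \eqref{index} is attained at $M=\inf\{k\ge1:X(T^n_k)\le0\}$, and $\Gamma_n(x)=\E[R_n(x+S_n)]$. The law of $S_n$ is compound Poisson with L\'evy measure
\[
\nu_n(\diff y):=\sum_{k\ge1}\frac1k\,\E\big[e^{-qT^n_k};\,X(T^n_k)\in\diff y\big],\qquad y>0.
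\]
\end{lemma}

\begin{remark}\label{rem_cont}
It follows that $\Gamma_n$ is nondecreasing, and that $r\mapsto\Gamma_n$ is the restriction of a linear contraction for $\|\cdot\|$. For fixed $n$, $x$ and $r$, the number $\Gamma_n(x)$ is continuous under weak convergence of the law of $X(1)$. Indeed, such convergence implies convergence of all finite-dimensional distributions, and we may condition on the independent times involved.
\end{remark}

\subsection{Index policies in discrete time}
Consider $J\ge2$ independent arms with given initial states. Playing arm $j$ in state $y$ at time $k\in\{0,1,\dots\}$ earns $\beta^kR^j_\infty(y)$ and advances $X^j$ by one unit of time. Let $v$ be the optimal expected total reward.

Let $\pi_n$ be the policy that plays the arm with the largest current value of $\Gamma^j_n$, taking the smallest label in a tie. Let $v_n$ be its expected total reward \emph{in this discrete-time bandit}. By Gittins' theorem, $v_\infty=v$.

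The next lemma links the loss $v-v_n$ to the index error. Bounds like the first one go back to \cite{Glazebrook}, and our proof follows Weber \cite{Weber}.

\begin{lemma}\label{lem_policy}
(1) If $\|\Gamma^j_n-\Gamma^j_\infty\|\le\eps$ for all $j$, then $v-v_n\le2\eps/(1-\beta)$. If $\Gamma^j_\infty/2\le\Gamma^j_n\le2\Gamma^j_\infty$ for all $j$, then $v_n\ge v/4$.

(2) Pair an arm started at $x$ with a second arm of constant reward $m$. Then
\[
\sup_{0\le m\le1}(v-v_n)\ge|\Gamma_n(x)-\Gamma_\infty(x)|.
\]
\end{lemma}

\begin{proof}
(1) For a policy $\pi$, let $y^j(k)$ be the lowest state of arm $j$ at the times $0,\dots,k$. Put
\[
U_n(\pi):=\E\Big[\sum_{k\ge0}\beta^k\,\Gamma_n^{\pi(k)}\big(y^{\pi(k)}(k)\big)\Big].
\]
The indices are nondecreasing, so $\pi_n$ never leaves an arm that is above its lowest state. Its play therefore splits into blocks. In each block, an arm starts from its lowest state $y$ and is played until it is next in $(-\infty,y]$. By Lemma \ref{lem_index}, the expected discounted reward of the block is the same as if each of its periods paid $\Gamma^j_\infty(y)$. Hence $v_n=U_\infty(\pi_n)$ and $v=U_\infty(\pi_\infty)$.

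Moreover, $\pi_n$ always plays an arm maximizing $\Gamma^j_n(y^j(k))$. It thus merges $J$ nonincreasing sequences in nonincreasing order, which maximizes their discounted sum on every path. This gives $U_n(\pi_n)\ge U_n(\pi_\infty)$. Both claims follow by comparing $U_n$ with $U_\infty$ on each side of this inequality.

(2) Playing the first arm for $M\ge1$ periods and the second thereafter earns
\[
\frac m{1-\beta}+\E\Big[\sum_{k<M}\beta^k\big(R_\infty(x+X(k))-m\big)\Big].
\]
If $\Gamma_n(x)<m<\Gamma_\infty(x)$, then $v_n=m/(1-\beta)$, while the last expectation is at least $\Gamma_\infty(x)-m$ for a suitable $M$. If $\Gamma_\infty(x)<m<\Gamma_n(x)$, then $\pi_n$ has the form above and the expectation is at most $\Gamma_\infty(x)-m$, while $v\ge m/(1-\beta)$. In both cases $v-v_n\ge|m-\Gamma_\infty(x)|$. Now let $m\to\Gamma_n(x)$.
\end{proof}

\section{Accuracy of the randomized models}\label{sec_main}

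\subsection{Main results}
Fix either problem and $\alpha\ge0$, and let $\rho$ be as in \eqref{rho}. Let $\mathcal E_n$ be the supremum of $\|\Gamma_n-\Gamma_\infty\|$ over all arms in $\cX\times\cR_\alpha$. Let $\mathcal D_n$ be the supremum of $v-v_n$ over all bandits made of such arms, with any $J\ge2$ and any initial states. By Lemma \ref{lem_policy},
\begin{equation}\label{ED}
\mathcal E_n\le\mathcal D_n\le\frac{2}{1-\beta}\,\mathcal E_n.
\end{equation}
To cover Richardson extrapolation, we also fix real weights $w_1,\dots,w_I$ with sum one and put
\[
\widetilde\Gamma_n:=\sum_{i=1}^Iw_i\,\Gamma_{in}.
\]
For $I=1$ this is $\Gamma_n$.

\begin{theorem}\label{thm_rate}
Both $\mathcal E_n$ and $\mathcal D_n$ have exact order $n^{-\rho}$ as $n\to\infty$. More precisely:
\begin{enumerate}
\item There is a constant $C_q$, depending only on $q$, such that $\|\Gamma_n-\Gamma_\infty\|\le C_qn^{-\rho}$ for all $n\ge1$ and all arms in $\cX\times\cR_\alpha$. In Problem 2 this holds for every L\'evy process and every $r\in\cR_0$.
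\item There is $c_0>0$, depending on $q$, $\alpha$ and the weights, such that for each large $n$ some spectrally negative arm in $\cX\times\cR_\alpha$ satisfies $|\widetilde\Gamma_n(0)-\Gamma_\infty(0)|\ge c_0n^{-\rho}$.
\end{enumerate}
\end{theorem}

The arm in part (2) depends on $n$. Allowing the constant in part (1) to depend on the arm would nevertheless not improve the rate.

\begin{theorem}\label{thm_single}
For every positive sequence $\eps_n\to0$, there is a spectrally negative arm in $\cX\times\cR_\alpha$ with
\[
\limsup_{n\to\infty}\frac{|\widetilde\Gamma_n(0)-\Gamma_\infty(0)|}{\eps_n\,n^{-\rho}}=\infty.
\]
\end{theorem}

Our last result holds for each fixed $n$, including the Poissonian case $n=1$.

\begin{theorem}\label{thm_relative}
Let $1\le n<\infty$.
\begin{enumerate}
\item In Problem 1, for every $\eps>0$ there is a bandit with two spectrally negative arms in $\cX\times\cR_\alpha$ for which $v_n<\eps v$.
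\item In Problem 2, $v_n\ge v/4$ for every bandit with L\'evy arms and rewards in $\cR_0$.
\end{enumerate}
\end{theorem}

\subsection{A formula for the error}
The reward classes are translation invariant, so it is enough to study the error at $x=0$. Fix $n<\infty$. For $\theta\in[0,1]$, let $S^\theta$ be compound Poisson with L\'evy measure $\theta\nu_n+(1-\theta)\nu_\infty$. Define
\[
G_\theta(y):=\E[R_\infty(y+S^\theta)],\qquad \psi_\theta(t):=\E\big[\big(G_\theta(X(t))-G_\theta(0)\big)^+\big]\in[0,1],
\]
and
\[
d_k(\theta):=\E\big[e^{-qT^n_k}\psi_\theta(T^n_k)\big]-e^{-qk}\psi_\theta(k),\qquad k\ge1.
\]

\begin{lemma}\label{lem_error}
We have
\begin{equation}\label{error}
\Gamma_n(0)-\Gamma_\infty(0)=\E[(R_n-R_\infty)(S_n)]+\int_0^1\sum_{k\ge1}\frac{d_k(\theta)}k\,\diff\theta.
\end{equation}
If $|\psi_\theta(t)-\psi_\theta(s)|\le K|t-s|^\gamma$ for all $s,t\ge1/2$, where $K\ge2$ and $0<\gamma\le1$, then
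\begin{equation}\label{dk}
|d_k(\theta)|\le(K+2q)\sqrt k\,(1+2q)^{-k/2}\,n^{-\gamma/2}.
\end{equation}
\end{lemma}

\begin{proof}
The operators $\mathcal A_nf:=\int(f(\cdot+y)-f)\,\nu_n(\diff y)$ and $\mathcal A_\infty$ are bounded and commute, and $G_\theta=\exp(\theta\mathcal A_n+(1-\theta)\mathcal A_\infty)R_\infty$. Since $G_\theta$ is nondecreasing,
\[
\frac{\partial}{\partial\theta}G_\theta(0)=\int_{(0,\infty)}\big(G_\theta(y)-G_\theta(0)\big)(\nu_n-\nu_\infty)(\diff y)=\sum_{k\ge1}\frac{d_k(\theta)}k.
\]
Integrating over $\theta$ and using Lemma \ref{lem_index} gives \eqref{error}.

Because $K\ge2$, the inequality $|\psi_\theta(t)-\psi_\theta(k)|\le K|t-k|^\gamma$ also holds for $t<1/2$. Hence
\[
|d_k(\theta)|\le Ke^{-qk}\,\E|T^n_k-k|^\gamma+q\,\E\big[|T^n_k-k|\,(e^{-qT^n_k}+e^{-qk})\big].
\]
Now \eqref{dk} follows from \eqref{clock} by the Jensen and Cauchy--Schwarz inequalities.
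\end{proof}

\begin{remark}
If $X$ has a nonzero Gaussian part, then $\partial_t^2P_tf$ is bounded uniformly in $t\ge1/2$ and $\|f\|\le1$. A second-order Taylor expansion in \eqref{error} then gives an error $O(1/n)$, with a constant depending on $X$. The arm in Theorem \ref{thm_single} therefore cannot in general have a Gaussian part.
\end{remark}

\section{Upper bounds}\label{sec_upper}

\subsection{Reduction to compound Poisson arms}
The compound Poisson processes with jump measures $l\,\p(X(1/l)\in\cdot)$ converge in law to $X$ as $l\to\infty$. By Remark \ref{rem_cont}, we may therefore assume in this section that $X$ is compound Poisson, with a finite L\'evy measure $\Pi$ on $\R\setminus\{0\}$. If the original process is in $\cX$, its approximations satisfy
\begin{equation}\label{moments}
\Big|\int y\,\Pi(\diff y)\Big|\le1,\qquad\int y^2\,\Pi(\diff y)\le1.
\end{equation}
We write
\[
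\Delta_yf(x):=f(x+y)-f(x),\qquad \cL f:=\int\Delta_yf\,\Pi(\diff y),\qquad|\nabla f|:=\Big(\int(\Delta_yf)^2\,\Pi(\diff y)\Big)^{1/2}.
\]

\subsection{Regularity in time}
We begin with the standard reverse Poincar\'e inequality (cf.\ \cite[Section 4.7]{BGL}). For measurable $f:\R\to[0,1]$,
\begin{equation}\label{poincare}
|\nabla P_tf|\le\frac1{2\sqrt t},\qquad t>0.
\end{equation}
To see this, note that the derivative of $s\mapsto P_s[(P_{t-s}f)^2]$ is $P_s[|\nabla P_{t-s}f|^2]$, which is at least $|\nabla P_tf|^2$ by Jensen's inequality. Hence $t|\nabla P_tf|^2\le P_t[f^2]-(P_tf)^2\le1/4$.

The following lemma controls the kink in $(G_\theta-G_\theta(0))^+$. It needs no moment condition.

\begin{lemma}\label{lem_kink}
Let $G$ be bounded and nondecreasing, and let $\psi(t):=\E[(G(X(t))-G(0))^+]$. Then
\[
|\psi'(t)|\le\|\cL G\|+\frac{|\nabla G|(0)}{2\sqrt t},\qquad t>0.
\]
\end{lemma}

\begin{proof}
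Put $g:=G-G(0)$ and $\chi:=1_{(0,\infty)}$, so that $g^+=g\chi$ and
\[
\Delta_y(g\chi)(z)=\chi(z)\,\Delta_yG(z)+g(z+y)\,\Delta_y\chi(z).
\]
If $\Delta_y\chi(z)\ne0$, then it has the sign of $y$, and $z+y$ lies between $0$ and $y$. Therefore
\[
0\le g(z+y)\,\Delta_y\chi(z)\le g(y)\,\Delta_y\chi(z).
\]
Since $\psi'(t)=P_t\cL(g\chi)(0)$, we obtain
\[
|\psi'(t)|\le\|\cL G\|+\int g(y)\,\Delta_yP_t\chi(0)\,\Pi(\diff y)\le\|\cL G\|+|\nabla G|(0)\,|\nabla P_t\chi|(0).
\]
It remains to apply \eqref{poincare} to $\chi$.
\end{proof}

For rough rewards we use a different estimate. Its key step, \eqref{osc}, is an anti-concentration bound of Kolmogorov--Rogozin type.

\begin{lemma}\label{lem_holder}
Assume \eqref{moments}, and let $f\in\cR_\alpha$ with $0<\alpha\le1$. Then
\[
\|P_{t+\eps}f-P_tf\|\le9\,\eps^{\alpha/(1+\alpha)},\qquad t\ge1/2,\ \eps>0.
\]
\end{lemma}

\begin{proof}
We may assume $\eps<1$. Put $\delta:=\eps^{\alpha/(1+\alpha)}$, so that $\eps\le\delta^2$ and $(\eps/\delta)^\alpha=\delta$. The function $F:=P_tf$ belongs to $\cR_\alpha$, and $|\nabla F|\le1$ by \eqref{poincare}.

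Suppose that $Y$ is compound Poisson with a L\'evy measure $\Pi'\le\Pi$ of mass at most $\delta^{-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{big}
\big\|\E[F(\cdot+Y(\eps))]-F\big\|\le\eps\,\Big\|\int\Delta_yF\,\Pi'(\diff y)\Big\|\le\eps/\delta\le\delta.
\end{equation}
This proves the lemma if $\Pi(\R)\le\delta^{-2}$.

Otherwise, choose $L>0$ with $\int(1\wedge (y/L)^2)\,\Pi(\diff y)=\delta^{-2}$. As $F$ is nondecreasing, for all $x$ and $y$,
\[
(|y|\wedge L)\big(F(x+L)-F(x)\big)\le\int_{x-L}^{x+2L}|\Delta_yF(z)|\,\diff z.
\]
We take $L^2(\Pi)$ norms in $y$. The norm of $|y|\wedge L$ is $L/\delta$, and by Minkowski's inequality the right side has norm at most $3L$. Thus
\begin{equation}\label{osc}
F(x+L)-F(x)\le3\delta,\qquad x\in\R.
\end{equation}

Now write $X(\eps)=Y(\eps)+\xi+b\eps$. Here $Y$ collects the jumps of absolute size greater than $L$, the variable $\xi$ is the centered sum of the other jumps, and $b:=\int_{|y|\le L}y\,\Pi(\diff y)$. We bound the effect of each term on $F$.

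The jumps of $Y$ have total rate at most $\delta^{-2}$, so $Y(\eps)$ contributes at most $\delta$ by \eqref{big}. Next, $\E[\xi^2]\le\eps L^2\delta^{-2}\le L^2$, so by \eqref{osc} the term $\xi$ contributes at most $3\delta(1+\E|\xi|/L)\le6\delta$. Finally, \eqref{moments} and the Cauchy--Schwarz inequality give $|b|\le1+\delta^{-1}\le2/\delta$, so $b\eps$ contributes at most $(2\eps/\delta)^\alpha\le2\delta$. Altogether, $\|P_\eps F-F\|\le9\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_rate}(1)}
Each $G_\theta$ is an average of translates of $R_\infty$. It therefore inherits the monotonicity and H\"older constants of $R_\infty$, as well as any uniform bounds on $|\cL R_\infty|$ and $|\nabla R_\infty|$.

\underline{Proof for Problem 2}.
Integration by parts gives
\[
z_\infty\,\cL R_\infty=\int_0^1e^{-qs}\,\partial_sP_sr\,\diff s=e^{-q}P_1r+q\int_0^1e^{-qs}P_sr\,\diff s-r\in[-1,1].
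\]
By \eqref{poincare} and Minkowski's inequality, $z_\infty|\nabla R_\infty|\le\int_0^1(2\sqrt s)^{-1}\diff s=1$. Lemma \ref{lem_kink} now shows that \eqref{dk} holds with $\gamma=1$ and $K=2(1+q)$. For the first term in \eqref{error}, definition \eqref{Rn} gives
\[
\|R_n-R_\infty\|\le2(1+q)\int_0^\infty\big|\p(T^n_1>s)-1_{\{s<1\}}\big|\,\diff s=2(1+q)\,\E|T^n_1-1|\le\frac{2(1+q)}{\sqrt n}.
\]
Summing \eqref{dk} over $k$ completes this case.

\underline{Proof for Problem 1}.
Here the first term in \eqref{error} vanishes. The case $\alpha=0$ is trivial. For $0<\alpha\le1$, apply Lemma \ref{lem_holder} to $f=(G_\theta-G_\theta(0))^+$. It gives \eqref{dk} with $K=9$ and $\gamma=\alpha/(1+\alpha)$, as required.

For $1<\alpha\le2$, fix a smooth even probability density on $[-1,1]$, rescale it to $[-\delta,\delta]$ with $\delta\le1$, and let $r_\delta$ be its convolution with $r$. Then $r_\delta\in\cR_0$ and, for an absolute constant $C$,
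\[
\|r-r_\delta\|\le\delta^\alpha,\qquad\|r_\delta'\|\le1,\qquad\|r_\delta''\|\le C\delta^{\alpha-2}.
\]
By \eqref{moments}, $\|\cL r_\delta\|\le1+C\delta^{\alpha-2}$ and $|\nabla r_\delta|\le1$. Applying Lemmas \ref{lem_error} and \ref{lem_kink} to $r_\delta$, and using Remark \ref{rem_cont}, we get
\[
\|\Gamma_n-\Gamma_\infty\|\le2\delta^\alpha+C_q\,\delta^{\alpha-2}n^{-1/2}.
\]
We take $\delta=n^{-1/4}$. Finally, $\cR_\alpha\subset\cR_2$ for $\alpha>2$. \qed

\section{Lower bounds in the spectrally negative case}\label{sec_lower}

\subsection{Arms on a moving lattice}
Our examples live on a lattice that moves at constant speed and returns to its original position at every integer time. Erlang times miss these returns.

Call a process \emph{dyadic} if it is a finite, possibly empty, sum of independent processes of the form $h(ct-N(ct))$, where $N$ is a Poisson process of rate one and $h,c$ are integer powers of $2$. Fix a dyadic process $X^0$, with drift $D_0$, and a power of two $\sigma$ such that $\E[X^0(1)^2]+\sigma^2\le1$. For $c\in\{1,4,16,\dots\}$ and an independent $N$, put
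\[
X^c(t):=X^0(t)+h\big(ct-N(ct)\big),\qquad h:=\sigma/\sqrt c,\qquad\omega:=c+D_0/h.
\]
Then $X^c\in\cX$ is dyadic and spectrally negative, and $1/h$ is an integer. For all large $c$, and for every $c$ if $X^0=0$,
\begin{equation}\label{lattice}
\omega\in\Z\qquad\text{and}\qquad X^c(t)\in h(\omega t+\Z),\quad t\ge0.
\end{equation}
As $c\to\infty$, we have $\omega/c\to1$, and $X^c$ converges in law to $X^*:=X^0+\sigma B$ for an independent standard Brownian motion $B$. For $t>0$, the variable $X^*(t)$ has a continuous positive density $p_t$.

Theorem \ref{thm_rate}(2) only needs $X^0=0$ and $\sigma=1$; the general case is for Theorem \ref{thm_single}. Constants in this section may depend on $q$, $\alpha$, $X^0$, $\sigma$ and the weights, but not on $n$ or $c$.

\subsection{Staircase rewards}

\begin{proposition}\label{prop_stair}
Consider Problem 1 with $0\le\alpha\le2$. If $\alpha=0$, assume $X^0=0$ and $\sigma=1$. There is $c_0>0$ such that, for each large $n$, some arm $(X^c,r)$ with $r\in\cR_\alpha$ satisfies $|\widetilde\Gamma_n(0)-\Gamma_\infty(0)|\ge c_0n^{-\rho}$. If $\alpha=0$, one can take $c=1$.
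\end{proposition}

\begin{proof}
Put $\gamma:=\min\{\alpha/(1+\alpha),1/2\}$, and let $c$ be the largest power of $4$ not exceeding $n^\gamma$. For a constant $s\in(0,1/4]$ chosen below, put $\ell:=sh\omega/\sqrt n$. For large $n$ we have $\omega\le2\sqrt n$, and hence $\ell\le h/2$. Also $h\asymp n^{-\gamma/2}$ and $\ell\asymp n^{-(1-\gamma)/2}$, so
\begin{equation}\label{scales}
\ell^\alpha\asymp n^{-\rho},\qquad\ell^\alpha\le Ch.
\end{equation}
Take a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $H:=\kappa\ell^\alpha$, define
\[
r^-(x):=H\sum_{j=1}^{1/h}\vartheta\Big(\frac{x-jh}\ell\Big),\qquad r^+(x):=r^-(x+\ell).
\]

We first check that $r^\pm\in\cR_\alpha$ for a small $\kappa>0$ independent of $n$. By \eqref{scales}, the total height $H/h$ is at most $C\kappa$. If $0<\alpha\le1$, the increment over an interval of length $u$ is at most $CHu/\ell$ for $u\le\ell$, at most $H(2+u/h)$ for $\ell<u\le1$, and at most $H/h$ for $u>1$. Each of these is at most $C\kappa u^\alpha$. If $1<\alpha\le2$, the claim follows from the bounds $C\kappa\ell^{\alpha-1}$ and $C\kappa\ell^{\alpha-2}$ on the first two derivatives.

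The difference $g:=r^+-r^-$ takes values in $[0,H]$. It equals $H$ at the points $h,2h,\dots,1$, and vanishes at distance $\ell$ or more from this set. By \eqref{lattice}, $X^c(1)\in h\Z$. Restricting to the event $\{1<\mathrm e_q\le2\}$, we get
\[
\E[g(S_\infty)]\ge H\beta(1-\beta)\,\p(0<X^c(1)\le1)\ge c_1H
\]
for large $n$, where $c_1>0$ does not depend on $s$. Indeed, the probability converges to $\int_0^1p_1(y)\,\diff y$ if $\alpha>0$, and equals $e^{-1}$ if $\alpha=0$.

Now let $1\le i\le I$. If $g(S_{in})>0$, then by \eqref{lattice} some $T^{in}_k<\mathrm e_q$ with $k\ge1$ lies within $s/\sqrt n$ of $\omega^{-1}\Z$. The density $\varphi$ of $T^{in}_1$ is unimodal and bounded by $\sqrt{in}$. Since its superlevel sets are intervals, $\sum_{j\in\Z}\varphi(t+j/\omega)\le\omega+\sqrt{in}$ for every $t$. Conditioning on $T^{in}_{k-1}$ therefore gives
\[
\E[g(S_{in})]\le H\sum_{k\ge1}\p(T^{in}_{k-1}<\mathrm e_q)\,\frac{2s}{\sqrt n}\big(\omega+\sqrt{in}\big)\le2s\,(1+q^{-1})(2+\sqrt I)\,H.
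\]
Choose $s$ so small that $\sum_i|w_i|\,\E[g(S_{in})]\le c_1H/2$. By Lemma \ref{lem_index}, the values of $\widetilde\Gamma_n(0)-\Gamma_\infty(0)$ for $r^+$ and $r^-$ then differ by at least $c_1H/2$. One of them has absolute value at least $c_1H/4$, and \eqref{scales} completes the proof.
\end{proof}

\subsection{Smooth rewards}
Smoothness of $r$ does not remove the kink of $(G_\theta-G_\theta(0))^+$ at zero. As the lattice sweeps past this kink, it produces a sawtooth in $\psi_\theta'$. We compute the resulting error to first order.

Let $\{u\}$ denote the fractional part of $u$, put $\Theta(u):=\{u\}(1-\{u\})/2$, and let $Z$ be standard normal.

\begin{proposition}\label{prop_smooth}
Consider either problem. Let $r\in\cR_2$ be twice continuously differentiable with $r'>0$. Let $\Gamma_*$ be the discrete-time index of the arm $(X^*,r)$, and put $A_k:=\sigma^2\,\Gamma_*'(0)\,e^{-qk}p_k(0)>0$.
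\begin{enumerate}
\item If $n,c\to\infty$ with $c/\sqrt n\to a\in(0,\infty)$, then the arms $(X^c,r)$ satisfy
\[
c\,\big(\Gamma_n(0)-\Gamma_\infty(0)\big)\longrightarrow\sum_{k\ge1}\frac{A_k}k\,\E\big[\Theta(a\sqrt k\,Z)\big].
\]
\item For a suitable choice of $c=c(n)$, they satisfy $\liminf_{n\to\infty}\sqrt n\,\big(\widetilde\Gamma_n(0)-\Gamma_\infty(0)\big)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The first term in \eqref{error} vanishes in Problem 1. In Problem 2, we have $z_nR_n=\E[F(T^n_1)]$ with $F(t):=\int_0^te^{-qs}P_sr\,\diff s$. Since $X^c$ is centered with variance at most one and $\|r''\|\le1$, we have $\|F''(t)\|\le q+1/2$. Taylor's formula and \eqref{clock} give $\|z_nR_n-z_\infty R_\infty\|=O(1/n)$, and likewise $z_n-z_\infty=O(1/n)$. Thus this term is $O(1/n)=o(1/c)$.

Fix $\theta$, and write $G:=G_\theta$ and $\psi:=\psi_\theta$. For each $k$, both $(T^n_k,X^c(T^n_k))$ and $(k,X^c(k))$ converge in law to $(k,X^*(k))$, and $X^*(k)$ has no atoms. By \eqref{clock}, the measures $\nu_n$ and $\nu_\infty$ of $X^c$ therefore both converge weakly to the measure $\nu_\infty$ of $X^*$. It follows that $G(y)=\E[r(y+W)]$ and $\Gamma_*(y)=\E[r(y+W^*)]$, for random variables with $W\to W^*$ in law. Hence $G$, $G'$ and $G''$ are bounded by one and converge locally uniformly to $\Gamma_*$, $\Gamma_*'$ and $\Gamma_*''$.

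The function $f:=(G-G(0))^+$ has right derivative $f'=G'1_{[0,\infty)}$. Let $\cL^0$ and $\cL^c$ be the generators of $X^0$ and $X^c$, written with right derivatives. Then
\begin{align*}
\cL^cf(y)&=\cL^0f(y)+c\big(f(y-h)-f(y)+hf'(y)\big)\\
&=c\,G'(0)\,(h-y)\,1_{[0,h)}(y)+Q(y),
\end{align*}
where
\[
Q(y):=\cL^0f(y)+c\int_{y-h}^y(z-y+h)\,G''(z)\,1_{\{z>0\}}\,\diff z.
\]
Since $ch^2=\sigma^2$, the function $Q$ is bounded uniformly in $n$, $c$ and $\theta$. It converges locally uniformly on $\R\setminus\{0\}$ to a function that is continuous there.

By \eqref{lattice}, $X^c(t)=h\{\omega t\}$ whenever $X^c(t)\in[0,h)$. The process $X^c$ is compound Poisson with drift and $f$ is Lipschitz, so Dynkin's formula applies. It shows that $\psi$ is absolutely continuous, with derivative
\begin{equation}\label{saw}
\psi'(t)=\sigma^2G'(0)\,(1-\{\omega t\})\,\frac{\p(0\le X^c(t)<h)}h+\E[Q(X^c(t))].
\end{equation}
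Given $X^0(t)$, the event in \eqref{saw} specifies a single value of $N(ct)$. By the local limit theorem for the Poisson law, the fraction in \eqref{saw} is therefore bounded uniformly for $t\ge1/2$, and it tends to $p_k(0)$ as $c\to\infty$ and $t\to k$. In particular, \eqref{dk} holds with $\gamma=1$ and a constant $K$ independent of $n$, $c$ and $\theta$.

Put $\phi(t):=e^{-qt}\psi(t)$. Both $\psi(t)$ and $\E[Q(X^c(t))]$ converge as $c\to\infty$ and $t\to k$. Since $\omega k$ is an integer, \eqref{saw} shows that, for some constant $B_k$,
\[
\phi'(k+u/\omega)\longrightarrow A_k\big(\tfrac12-\{u\}\big)+B_k,
\]
boundedly for $u$ in compact sets. As $\Theta'(u)=\frac12-\{u\}$ almost everywhere, integration yields
\[
\omega\big(\phi(k+u/\omega)-\phi(k)\big)\longrightarrow A_k\Theta(u)+B_ku
\]
locally uniformly. The left side is at most $C|u|$ in absolute value for all $u\ge-\omega k$.

We now substitute $u=\omega(T^n_k-k)$. This variable is bounded in $L^2$ and converges in law to $a\sqrt k\,Z$. Hence $\omega\,d_k(\theta)\to A_k\E[\Theta(a\sqrt k\,Z)]$. The claim follows from \eqref{error} by dominated convergence, using \eqref{dk} and $\omega/c\to1$.

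(2) As $t\to\infty$, $\E[\Theta(tZ)]\to\int_0^1\Theta(u)\,\diff u=1/12$. The weights sum to one, so there is $a_0\ge1$ such that
\[
\sum_{i=1}^Iw_i\,\E\big[\Theta(a\sqrt{k/i}\,Z)\big]\ge\frac1{24},\qquad a\ge a_0,\ k\ge1.
\]
Let $c(n)$ be the power of $4$ in $[a_0\sqrt n,4a_0\sqrt n)$. Every subsequence has a further subsequence along which $c(n)/\sqrt n$ converges. Along it, we apply part (1) with $in$ in place of $n$, for each $i$. This shows that $c(n)(\widetilde\Gamma_n(0)-\Gamma_\infty(0))$ has a limit of at least $A_1/24$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rate}(2)]
Take $X^0=0$ and $\sigma=1$. For Problem 1 with $\alpha\le2$, use Proposition \ref{prop_stair}. In all other cases, use Proposition \ref{prop_smooth}(2) with $r=\frac12+\kappa\arctan$, which lies in $\cR_\alpha\cap\cR_2$ for small $\kappa>0$. The orders of $\mathcal E_n$ and $\mathcal D_n$ now follow from part (1), the case $I=1$ of part (2), and \eqref{ED}.
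\end{proof}

\subsection{A single arm}
We superpose lattices at widely separated scales.

\begin{proof}[Proof of Theorem \ref{thm_single}]
For an arm $(X,r)$, put $\Lambda_n(X,r):=\eps_n^{-1}n^\rho\,(\widetilde\Gamma_n(0)-\Gamma_\infty(0))$. We first find a spectrally negative $X\in\cX$, integers $n_j$ and rewards $r_j\in\cR_\alpha$ such that
\begin{equation}\label{hump}
|\Lambda_{n_j}(X,r_j)|>j,\qquad j\ge1.
\end{equation}
For Problem 1 with $\alpha=0$, Proposition \ref{prop_stair} shows that $X(t)=t-N(t)$ works.

In the other cases, start from $X_0:=0$ and $\sigma_1:=1/2$. At step $j$, apply Proposition \ref{prop_stair} or \ref{prop_smooth}(2), as in the previous proof, with $X^0=X_{j-1}$ and $\sigma=\sigma_j$. Since $\eps_n\to0$, this gives a dyadic process $X_j$, an integer $n_j$ and a reward $r_j\in\cR_\alpha$ with $|\Lambda_{n_j}(X_j,r_j)|>j$. By Remark \ref{rem_cont}, there is $\eta_j>0$ such that this inequality persists when we add to $X_j$ any independent centered L\'evy process with variance at most $\eta_j$ at time one. Choose a power of two $\sigma_{j+1}\le\sigma_j/2$ with $2\sigma_{j+1}^2\le\eta_j$.

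The processes $X_j$ converge in $L^2$ to a centered spectrally negative L\'evy process $X$, with $\E[X(1)^2]=\sum_j\sigma_j^2\le1$. The remainder $X-X_j$ is independent of $X_j$ and has variance at most $\eta_j$ at time one. Hence \eqref{hump} holds.

For each $n$, the map $b\mapsto\sum_jb_j\Lambda_n(X,r_j)$ is a bounded linear functional on the space of absolutely summable sequences. By \eqref{hump}, the norms of these functionals are unbounded. By the Banach--Steinhaus theorem, their values are unbounded at some $b$. Passing to the positive or negative part of $b$ and normalizing, we may assume $b_j\ge0$ and $\sum_jb_j=1$. Then $r:=\sum_jb_jr_j$ belongs to $\cR_\alpha$, and $\sup_n|\Lambda_n(X,r)|=\infty$.
\end{proof}

\section{Relative performance for fixed $n$}\label{sec_relative}

\begin{proof}[Proof of Theorem \ref{thm_relative}]
\underline{Proof for Problem 1}.
For large $\mu$, let $X(t):=t-\mu^2N(\mu t)$. Let $r\in\cR_0$ be smooth, equal to $0$ on $(-\infty,1-1/\mu]$ and to $1$ on $[1,\infty)$. If $r(S_n)>0$, then either $\mathrm e_q>\mu^2$, or some $T^n_k>1-1/\mu$ precedes the first jump of $X$. Every $T^n_k$ with $k\ge1$ is an arrival time of a Poisson process of rate $n$, so
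\[
\Gamma_n(0)\le e^{-q\mu^2}+n\int_{1-1/\mu}^\infty e^{-\mu t}\,\diff t=e^{-q\mu^2}+\frac n\mu\,e^{1-\mu}=:\frac m2.
\]
Start this arm at $0$, and pair it with any spectrally negative arm of constant reward $m$. Then $\pi_n$ never plays the first arm, and $v_n=m/(1-\beta)$. Playing the first arm twice shows that $v\ge\beta e^{-\mu}$. Hence $v_n/v\to0$ as $\mu\to\infty$.

This ratio is unchanged if we rescale the state spaces and multiply both rewards by the same positive constant. These operations bring both arms into $\cX\times\cR_\alpha$.

\underline{Proof for Problem 2}.
By \eqref{Rn} and the Markov property, the ratio in \eqref{index} equals
\[
\E\Big[\int_0^\tau e^{-qt}r(x+X(t))\,\diff t\Big]\Big/\E\Big[\int_0^\tau e^{-qt}\,\diff t\Big],\qquad\tau=T^n_M.
\]
Let $\tau$ be optimal for one of the two clocks $T^n$ and $T^\infty$, and let $\tau'$ be the first time of the other clock in $[\tau,\infty)$. Then $\tau'$ is admissible for the other clock, with the first clock serving as independent randomization.

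On $\{\tau<\infty\}$ we have $\E[\tau'-\tau\mid\tau]\le1$, since we wait either at most one unit of time or for at most $n$ Poisson arrivals. By \eqref{clock},
\[
\E\Big[\int_\tau^{\tau'}e^{-qt}\,\diff t\Big]\le\E[e^{-q\tau}]\le\frac1{1+q}\le\E\Big[\int_0^\tau e^{-qt}\,\diff t\Big].
\]
Replacing $\tau$ by $\tau'$ thus at most doubles the denominator. It does not decrease the numerator, because $r\ge0$. Hence $\Gamma_\infty/2\le\Gamma_n\le2\Gamma_\infty$, and Lemma \ref{lem_policy}(1) applies.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}

We have found the worst-case accuracy of the approximation proposed in \cite{PY} for bounded nondecreasing rewards. In Problem 2 it is accurate uniformly over all L\'evy arms, at the exact rate $n^{-1/2}$. In Problem 1, for arms with bounded second moment, that rate requires H\"older smoothness of order two. Three questions remain.

First, our constant $C_q$ diverges as $q\downarrow0$. We do not know whether the index bound in Problem 2 holds with an absolute constant.

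Second, the factor $1/4$ in Theorem \ref{thm_relative}(2) is unlikely to be sharp. It would be interesting to know whether the best factor tends to one as $n\to\infty$.

Third, our lower bounds concern Erlang periods and extrapolation with fixed weights. They do not cover weights that grow with $n$, or schemes that also modify the arm, for instance by leaving its drift unrandomized.

\end{document}
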